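# Asymptotically Sharp Non-Connectedness of Efficient Solutions in Biobjective Knapsack and Spanning Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gorski, Klamroth and Ruzika showed that elementary moves need not connect the efficient set of a biobjective knapsack problem. We determine, up to lower order terms, how large a neighborhood must be to guarantee connectedness for two linear objectives with arbitrary integer coefficients. The answer is n/2 flips for the unconstrained problem with n variables, and min{k, (n−k)/2} swaps when k ≤ n/2 out of n items are selected. For multiple choice problems with at least three items per basket, and for spanning tree problems, it is asymptotically the diameter of the feasible set. If n ≥ 4k+3, an efficient knapsack of k items can be disjoint from all other efficient knapsacks. For the unconstrained problem we also construct exponentially many clusters at linear distance, and we prove that deciding connectedness is PSPACE-complete when the coefficients are encoded in binary.

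**Keywords:** Multiple objective combinatorial optimization; connectedness; neighborhood search; knapsack problems; PSPACE-completeness

## 1 Introduction and problem formulation

A neighborhood search that visits only efficient solutions can find all of them from one starting point only if the neighborhood connects them. For single elementary moves this is known to fail. The natural remedy is to allow several moves per step, and we ask how many are needed.

We consider problems

$$\max\ (f_1(x),f_2(x))\quad\text{s.t. } x\in X\subseteq\{0,1\}^E,$$

where f₁ and f₂ are linear with integer coefficients. Solutions are identified with subsets of the finite set E. A solution x′ *dominates* x if it is at least as good in both objectives and better in one. A solution is *efficient* if it is not dominated, and *weakly efficient* if no solution is better in both objectives.

We study the following classes, with the elementary moves used by Gorski et al. (2011).

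| Class | Feasible solutions | Elementary move |
|---|---|---|
| UP(n) | all of {0,1}ⁿ | flip one variable |
| KP(n,k) | k out of n items | swap one item |
| MC(n,q) | one item from each of n baskets of q items | change one basket |
| ST(n) | spanning trees of a connected simple graph on n nodes | exchange one edge |

In the last three classes all solutions have the same cardinality. Hence it makes no difference whether one minimizes or maximizes, or whether the coefficients must be nonnegative.

The *distance* between two solutions is the least number of moves leading from one to the other. Let $\mathcal G_r$ be the graph on the efficient set that joins solutions at distance at most r. Its components are the *clusters at distance r*. The efficient set is *connected* if $\mathcal G_1$ is connected.

**Definition 1.1** *The* radius *of an instance is the least r ≥ 1 for which $\mathcal G_r$ is connected. The largest radii in the four classes are denoted by $\rho_{UP}(n)$, $\rho_{KP}(n,k)$, $\rho_{MC}(n,q)$ and $\rho_{ST}(n)$. If there are at least two efficient solutions, the* isolation *of an efficient solution is its distance to the nearest other one.*

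The isolation of any efficient solution is a lower bound on the radius.

### Literature review

Ehrgott and Klamroth (1997) found non-connected instances of the shortest path and spanning tree problems. The closest work to ours is Gorski et al. (2011), who did so for UP, KP and MC, among other problems (Propositions 3.7–3.9 of the preprint version). Their examples have fixed size and show that the radius can exceed one. They also obtain exponentially many components for shortest paths by chaining copies of one example, but these components merge at a constant distance.

Connectedness was studied experimentally by Liefooghe et al. (2013) for knapsack problems. Verel et al. (2011) measured the radius for a class of nonlinear objectives.

On the positive side, the supported efficient bases of a matroid are connected (Ehrgott, 1996); see Bachtler et al. (2026) for a recent generalization. The whole efficient set of a biobjective matroid problem is connected if one objective has binary coefficients (Gorski et al., 2023).

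Gopalan et al. (2009) proved that connectedness of the solution graph of a 3-CNF formula is PSPACE-complete. Cardinal et al. (2020) obtained related results on paths between two given subset sum solutions.

For the four classes above, we know of no earlier lower bound on the radius that grows with the instance size, and of no hardness result for deciding connectedness of the efficient set.

### Contribution of this work

Our main result replaces non-connectedness by asymptotically matching bounds on the radius. All implied constants are absolute.

**Theorem 1.1** *Let n ≥ 2.*

*(a) $n/2-O(\sqrt{n\log n})\le\rho_{UP}(n)\le\lfloor n/2\rfloor$.*

*(b) Let 2 ≤ k ≤ n/2 and $\mu=\min\{k,\lfloor (n-k)/2\rfloor\}$. Then $\mu-O(\sqrt{k\log k})\le\rho_{KP}(n,k)\le\mu$. If n ≥ 4k+3, then $\rho_{KP}(n,k)=k$.*

*(c) If q ≥ 3, then $n-O(\sqrt{n\log n})\le\rho_{MC}(n,q)\le n$. If q ≥ 2n+3, then $\rho_{MC}(n,q)=n$.*

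*(d) $n-O(\sqrt{n\log n})\le\rho_{ST}(n)\le n-1$.*

Section 2 develops the constructions. Section 3 proves Theorem 1.1 and shows that UP(n) can have $2^{\Omega(n)}$ efficient solutions of isolation Ω(n). Section 4 proves PSPACE-completeness, and Section 5 lists open questions. The coefficients we use have polynomially many bits. Polynomially bounded coefficients are discussed in Remark 3.1.

## 2 Constructing isolated efficient solutions

### 2.1 Weights and scores

Opposite objectives are a standard device for making solutions incomparable (see, for example, Hamacher and Ruhe, 1994). We use the following variant.

**Lemma 2.1** *Let W be an affine map into $\mathbb Q^g$, the* weight*, and let u be an affine function with integer coefficients, the* score*. One can compute integer linear objectives in polynomial time such that x′ dominates x if and only if*

$$W(x')=W(x)\quad\text{and}\quad u(x')>u(x).$$

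*For these objectives, every weakly efficient solution is efficient.*

**Proof:** Drop constant terms and clear the denominators of W. Let the integer B ≥ 2 exceed the sum of the absolute values of all coefficients of W and u. Put

$$\bar w=\sum_{i=1}^gB^iW_i,\qquad f_1=u+\bar w,\qquad f_2=u-\bar w.$$

If W(x′) ≠ W(x), then $\bar w(x')-\bar w(x)$ is a nonzero multiple of B, whereas |u(x′)−u(x)| < B. So one objective increases and the other decreases. If W(x′) = W(x), both objectives change by u(x′)−u(x). □

Thus the efficient solutions are those of maximum score for their weight. We look for items such that only the empty set has weight zero, while every nonempty set of low score can be traded for one of equal weight and higher score.

### 2.2 The carry system

Let d ≥ 3 be odd, m ≥ 1, $a=2^\ell\ge16m$ and $N=a^d-1$. There are d *positions* j = 0,…,d−1, whose indices are read cyclically. Position j contains

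- m *positive main items* of weight $2a^j+N$,
- m *negative main items* of weight $2a^j-N$, and
- ℓ *fillers* of sizes 2, 4, 8, …, a/2, a/2, where a filler of size s has weight $2sa^j$.

The subset sums of the filler sizes at one position are exactly the even numbers in [0, 3a/2−2].

For a selection x of items, let $\kappa_j$ be the number of its main items at position j, and put $K(x)=\sum_j\kappa_j$. We call x *thin* if $\kappa_j\le m$ for all j. The *load* $y_j$ is $\kappa_j$ plus the total size of the selected fillers at position j. Let h be the number of positive minus the number of negative main items in x. Then the weight w(x) and the loads satisfy

$$w(x)=Nh+2\sum_jy_ja^j,\qquad h\equiv\sum_jy_j\pmod 2,\qquad 0\le y_j\le2a-3.\tag{1}$$

**Lemma 2.2** *Only the empty selection has weight zero.*

**Proof:** Suppose that x is nonempty and w(x) = 0. Since N is odd, h is even and N divides $Y=\sum_jy_ja^j$. By (1) we have 0 < Y < 2N, so $Y=a^d-1$.

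Hence $y_0\equiv-1\pmod a$, and $y_0\le2a-3$ gives $y_0=a-1$. Subtracting $y_0$, dividing by a and repeating shows that all loads equal a−1. Their sum d(a−1) is odd while h is even, contrary to (1). □

Every other selection admits a carry between positions that avoids this parity obstruction. Put

$$D=(d-1)(m-1)-2.$$

**Lemma 2.3** *Let x be nonempty with K(x) < D. Then there is a selection x′ with w(x′) = w(x) and K(x) < K(x′) ≤ K(x)+d+2. If x is thin, then x′ can be chosen thin.*

**Proof:** *Step 1: choice of carries.* Put $t_j=1$ if $y_j\le a/4$, put $t_j=-1$ if $y_j>5a/4$, and put $t_j=0$ otherwise. Then

$$a/4<y_j+at_j\le5a/4.\tag{2}$$

If $\sum_jt_j$ is even, let J be the set of all positions. If it is odd, choose an exceptional position e with $t_e\ne0$ that satisfies one of the following:

1. $t_{e-1}=0$;
2. $t_{e-1}=1$ and $y_e>0$;
3. $t_{e-1}=-1$ and $\kappa_e<m$.

Such a position exists. Not all $t_j$ vanish, so if some $t_j$ vanishes, case 1 occurs. Assume that none vanishes. If some $t_j=1$ and case 2 never occurs, then $y_{j+1}=0$ and hence $t_{j+1}=1$. Continuing around the cycle shows that x is empty, a contradiction. Finally, if all $t_j=-1$, then case 3 occurs because K(x) < dm.

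Reset $t_e$ to zero, and let J consist of the other positions. Now $\sum_jt_j$ is even in all cases, and (2) holds on J. Define

$$y'_j=y_j+at_j-t_{j-1},\qquad h'=h-2t_{d-1}.$$

Telescoping gives $\sum_jy'_ja^j=\sum_jy_ja^j+Nt_{d-1}$. So any selection with the values $y'_j$ and h′ has weight w(x). Since $\sum_jt_j$ is even, we also have $h'\equiv\sum_jy'_j\pmod2$.

*Step 2: the exceptional position, if there is one.* In case 1, leave position e unchanged. In case 3, add a main item. In case 2, remove a main item; if there is none, add one and lower the filler size by two. This produces the load $y'_e$. It changes exactly zero or one main item, and it preserves the condition $\kappa_e\le m$.

*Step 3: the other positions.* For j ∈ J, (2) gives

$$m\le a/4\le y'_j\le5a/4+1\le3a/2-2.$$

We may therefore take any number $\kappa'_j\in[0,m]$ of main items with $\kappa'_j\equiv y'_j\pmod 2$, with arbitrary signs, and complete the load by fillers.

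Let $K_J=\sum_{j\in J}\kappa_j$. Let H be the excess of positive over negative main items that is needed on J to obtain h′. Steps 1 and 2 give

$$|H|\le K_J+3,\qquad H\equiv\sum_{j\in J}y'_j\pmod2.$$

The possible totals $K'=\sum_{j\in J}\kappa'_j$ have the parity of H. They run in steps of two from a number at most d to a number at least $(d-1)(m-1)\ge K_J+3$. Take the least possible total with $K'\ge K_J+3$. Then

$$K'\le\max\{d,K_J+4\}\le K_J+d+1.$$

Choose (K′+H)/2 of these items positive and the rest negative. The resulting selection x′ has weight w(x) and satisfies 2 ≤ K(x′)−K(x) ≤ d+2. It is thin if x is. □

For a large integer ν, we define the *carry system of order ν* as follows. Let a be the least power of two with a ≥ 16ν, let d be an odd integer nearest to $\sqrt{\nu/\log\nu}$, and let $m=\lfloor\nu/d\rfloor-\ell$. Then

$$d(m+\ell)\le\nu,\qquad D\ge\nu-O(d\ell+\nu/d)=\nu-O(\sqrt{\nu\log\nu}).\tag{3}$$

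This system has at most 2ν items. The selection x′ of Lemma 2.3 satisfies

$$|x'|\le(D-1)+(d+2)+d\ell=d(m+\ell)-m\le\nu.\tag{4}$$

### 2.3 The doubling system

If the number of selected items is bounded by k ≥ 2, a simpler system gives exact results. Let $M=2^{k+1}-1$. The *doubling system of order k* has cyclically ordered levels 0,…,k with three items each. Their weights are

$$2^j,\ 2^j,\ 2^j-M\quad\text{on level }j<k,\qquad\quad 2^k,\ 2^k-M,\ 2^k-M\quad\text{on level }k.$$

**Lemma 2.4** *The weight of each item is the sum of the weights of two different items of the preceding level. No nonempty sum of at most k of the weights, with repetitions allowed, is zero.*

**Proof:** The first claim follows from $2^j=2^{j-1}+2^{j-1}$ and $2^j-M=2^{j-1}+(2^{j-1}-M)$ for j ≥ 1, together with $1=2^k+(2^k-M)$ and $1-M=2(2^k-M)$.

The second claim is a classical fact about binary digits. Modulo M, the sum consists of powers $2^0,\dots,2^k$. Merge equal powers repeatedly, using $2^{k+1}\equiv1$. Between one and k distinct powers remain, and their sum lies strictly between 0 and M. □

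Some bound on the number of summands is unavoidable here. Lev et al. (2021) proved that a finite nonempty set in which every element is a sum of two others has a nonempty zero-sum subset.

## 3 Bounds for specific biobjective problems

All lower bounds use the objectives of Lemma 2.1, so they also hold for the weakly efficient set.

Unless stated otherwise, main items and items of the doubling system have score 1, and fillers have score 0. A *blank* is an item of weight 0 and score 0. A *dummy* is an item of weight 0 and score −1. In each instance below, a selected dummy can be deleted or replaced by a blank, so efficient solutions contain no dummies. Each instance attains several weights and thus has several efficient solutions. Bounded values of ν are absorbed by the constants in Theorem 1.1.

For the upper bounds, recall that a solution is *supported* if it maximizes λf₁+(1−λ)f₂ for some λ ∈ (0,1). Supported solutions are efficient, and lexicographically optimal solutions are supported. We include a proof of the following known fact (cf. Ehrgott, 1996).

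**Lemma 3.1** *In UP and KP, all supported solutions lie in one component of $\mathcal G_1$.*

**Proof:** For fixed λ, the maximizers differ only in an arbitrary choice among tied items, so they lie in one component. For each component, the set of λ whose maximizers lie in it is closed in (0,1). These finitely many sets partition the interval, so only one is nonempty. □

### 3.1 Unconstrained binary problems

**Proposition 3.1** *For n ≥ 2, $n/2-O(\sqrt{n\log n})\le\rho_{UP}(n)\le\lfloor n/2\rfloor$.*

**Proof:** Take the carry system of order ⌊n/2⌋ and pad it with dummies to n items. The empty set is efficient by Lemma 2.2. By Lemma 2.3, every other efficient solution contains at least D main items. The lower bound follows from (3).

Now let x be efficient in an arbitrary instance. For j = 1, 2, let $x^j$ be lexicographically optimal with $f_j$ as first objective. Choose both to agree with x on all variables whose two coefficients vanish.

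Flipping any other variable $x_i$ decreases some $f_j$, since x is efficient. For this j we have $x^j_i=x_i$. So the sets on which x differs from x¹ and from x² are disjoint, and one of them has size at most ⌊n/2⌋. Lemma 3.1 completes the proof. □

Linear isolation can occur for exponentially many solutions at once.

**Proposition 3.2** *For all sufficiently large n, some instance of UP(n) has at least $2^{n/7}$ efficient solutions of isolation greater than n/60.*

**Proof:** We start with a greedy code construction of Gilbert–Varshamov type. Let s = ⌊n/3⌋, and let V be the number of vectors in $\{0,\pm1\}^s$ with at most s/20 nonzero entries. The entropy bound for binomial sums gives $V\le2^{0.34s}$.

Choose $\alpha_1,\dots,\alpha_s\in\{1,\dots,V+1\}$ successively, each different from all signed sums of at most s/20 earlier ones. Then distinct index sets with equal α-sum differ in more than s/20 places, hence in more than n/60 places.

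Put λ = ⌊s/2⌋, $b=2^\lambda$ and $A=\sum_i\alpha_i$. For large n we have A < b. So some value t is the α-sum of at least $2^s/b\ge2^{n/7}$ index sets.

Introduce binary variables ξ for the numbers $\alpha_i$, and λ+1 binary variables ζ for the numbers 1, 2, 4, …, b/2 and b−1−A. Let σ(ξ,ζ) be the sum of the selected numbers. All the numbers add up to 2b−2. Hence σ takes every integer value in [0, b−1] and, by complementation, every integer value in [0, 2b−2]. Fix ζ⁰ with σ(0,ζ⁰) = b−1−t.

Add the carry system of order ⌊n/5⌋, with variables x, and pad with dummies. Apart from the dummies, use

$$W=w(x)+\frac Nb\,\sigma(\xi,\zeta),\qquad u=(\lambda+2)K(x)-\|\zeta-\zeta^0\|_1.$$

If x ≠ ∅ and K(x) < D, the solution is dominated by Lemma 2.3.

Suppose that x = ∅ and σ ≠ b−1. Then σ can be changed by b or by −b. To compensate, select one main item and filler size a−2 at every position. By (1), this selection has weight N(h+2), which equals N for h = −1 and −N for h = −3. Both values of h are available because d ≥ 3 is odd. The score increases, so the solution is dominated.

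Suppose that x = ∅ and σ = b−1. Since b and N are coprime, every solution of the same weight has σ ≡ b−1 (mod b). It therefore has σ = b−1 and, by Lemma 2.2, x = ∅. The efficient solutions of this weight are exactly those with ζ = ζ⁰ and $\sum_i\alpha_i\xi_i=t$.

There are at least $2^{n/7}$ such solutions. Their mutual distances exceed n/60, and their distance to any other efficient solution is at least D > n/60. □

### 3.2 Knapsack problems with fixed cardinality

The case k > n/2 reduces to k < n/2 by taking complements.

**Proposition 3.3** *Let 2 ≤ k ≤ n/2 and $\mu=\min\{k,\lfloor(n-k)/2\rfloor\}$. Then $\mu-O(\sqrt{k\log k})\le\rho_{KP}(n,k)\le\mu$.*

**Proof:** Take k blanks and the carry system of order μ, which has at most n−k items. Pad with dummies. The knapsack x⁰ of all blanks is efficient by Lemma 2.2.

Any other efficient knapsack contains a nonempty selection x from the carry system. If K(x) < D, then the selection x′ of Lemma 2.3 has at most k items by (4). Completing it with blanks gives a dominating knapsack. So x⁰ has isolation at least D, and (3) gives the lower bound.

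For the upper bound, let x be efficient in an arbitrary instance. For j = 1, 2, sort the items in lexicographically decreasing order of their profit vectors, with objective j first. Break remaining ties in favor of the items of x. The first k items form a supported knapsack $x^j$.

Suppose that there are items $i\in(x^1\cap x^2)\setminus x$ and $i'\in x\setminus(x^1\cup x^2)$. Then i precedes i′ in both orders. So i is at least as good as i′ in both objectives, and the tie rule shows that their profit vectors differ. Swapping them dominates x, a contradiction.

Hence either $x^1\setminus x$ and $x^2\setminus x$ are disjoint, or $x\setminus x^1$ and $x\setminus x^2$ are disjoint. The distance from x to some $x^j$ is at most (n−k)/2 in the first case, and at most k/2 ≤ (n−k)/2 in the second. No distance exceeds k, so Lemma 3.1 gives the claim. □

**Proposition 3.4** *If k ≥ 2 and n ≥ 4k+3, some instance of KP(n,k) has an efficient knapsack of isolation k. In particular, $\rho_{KP}(n,k)=k$.*

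**Proof:** Take k blanks and the 3k+3 items of the doubling system of order k, and pad with dummies. The knapsack x⁰ of all blanks is efficient by Lemma 2.4.

Suppose that another efficient knapsack contains a blank. It occupies at least one level but not all levels, so some occupied level has an empty predecessor. By Lemma 2.4, we can replace an item of that level and a blank by two items of the preceding level without changing the weight. This raises the score, a contradiction. So all other efficient knapsacks are disjoint from x⁰. □

### 3.3 Multiple choice knapsack problems

The class MC(n,2) is equivalent to UP(n). A third item per basket asymptotically doubles the worst radius.

**Proposition 3.5** *Let n ≥ 2. If q ≥ 3, then $n-O(\sqrt{n\log n})\le\rho_{MC}(n,q)\le n$. If q ≥ 2n+3, then $\rho_{MC}(n,q)=n$.*

**Proof:** The upper bound is trivial. In both constructions, each basket contains exactly one blank and is padded with dummies to q items.

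For the first claim, take the carry system of order n. For each position, form m baskets, each with one positive and one negative main item of that position. Give each filler its own basket. By (3) this uses at most n baskets. Any remaining baskets contain only a blank and dummies.

Every solution yields a thin selection. Conversely, every thin selection is realized, up to interchanging identical items. By Lemmas 2.2 and 2.3, the solution of all blanks is efficient and has isolation at least D.

For the second claim, let each basket contain one item for each of the 2n+2 distinct weights of the doubling system of order n. By Lemma 2.4, the solution of all blanks is efficient, and every solution that uses both a blank and a system item is dominated. So the isolation is n. □

### 3.4 Spanning tree and shortest path problems

**Proposition 3.6** *Every instance of MC(n,q) can be transformed in polynomial time into an instance of ST(n+q), with a distance-preserving bijection between the efficient sets.*

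**Proof:** Take a path on q hub nodes and one further node for each basket. Join each basket node to all hubs, and give these q edges the profits of the items in the basket. Make the path edges strictly better than all other edges in both objectives.

If a spanning tree misses a path edge, adding that edge closes a cycle that contains a non-path edge. Exchanging the two improves both objectives. So every tree missing a path edge is dominated by a tree containing the whole path. The latter trees choose exactly one edge at each basket node, which gives the bijection. □

Taking q = 3 proves the lower bound in Theorem 1.1(d). The upper bound holds because a spanning tree has n−1 edges. This completes the proof of Theorem 1.1.

Gorski et al. (2011) identify baskets with the stages of a chain of parallel two-arc paths. Under this identification, Proposition 3.5 also gives shortest path instances with n stages, three paths per stage, and radius $n-O(\sqrt{n\log n})$.

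**Remark 3.1** Suppose that d is kept fixed in the carry system of order ν. Then all coefficients are bounded by $n^{O(d)}$, and $D\ge(1-1/d)\nu-O(d\log\nu)$. Hence, for fixed ε > 0 and large ν, polynomially bounded coefficients already achieve a fraction 1−ε of each upper bound in Theorem 1.1.

## 4 The complexity of deciding connectedness

**Theorem 4.1** *Given an instance of UP with integer coefficients encoded in binary, it is PSPACE-complete to decide whether its efficient set is connected. The same holds for MC with two items per basket and for ST.*

The *solution graph* G(φ) of a formula φ is the subgraph of the hypercube induced by its satisfying assignments. We use the theorem of Gopalan et al. (2009, Section 3.3) that it is PSPACE-complete to decide whether G(φ) is connected for a 3-CNF formula φ. The empty graph counts as connected.

### 4.1 The reduction

Given φ, put

$$\psi(\xi,\eta,\xi_0)=\varphi(\xi)\wedge\varphi(\eta)\wedge\bigwedge_{i\ge1}(\neg\xi_0\vee\neg\xi_i\vee\eta_i)\wedge(\neg\xi_0\vee\xi_i\vee\neg\eta_i).$$

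**Lemma 4.1** *G(φ) is connected if and only if every component of G(ψ) contains an assignment with ξ₀ = 1.*

**Proof:** The added clauses say that ξ₀ = 1 requires ξ = η. If G(φ) is connected, then from any solution (ξ,η,0) we can move η to ξ and flip ξ₀. If ξ and η lie in different components of G(φ), they stay in these components along every path in G(ψ). □

Discard tautological clauses, and repeat literals so that each clause has exactly three literal occurrences. Repeat clauses so that ψ consists of $C_2,\dots,C_{4Q-1}$ for some odd Q ≥ 3. Introduce a new variable v and the extra clause $C_1=(v\vee\xi_0\vee\xi_0)$.

For c = 1,…,4Q−1, choose distinct primes $b_c=2\omega_c+3>\max\{Q,20\}$ of polynomial size. Note that $\omega_c\ge10$. Clause c receives the following binary variables:

- a variable $\tau_c$,
- $\omega_c-1$ *small fillers* of size 1, and
- two *large fillers* of size $\omega_c$.

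A variable is *on* if it equals 1. The 4Q variables $v,\tau_1,\dots,\tau_{4Q-1}$ are called *tokens*. Divide them into four blocks of size Q. A *state* s assigns values to the variables of ψ, the tokens and the fillers.

In a state, let $R_i$ be the number of tokens that are on in block i. Let $F_c$ be the total size of the fillers of clause c that are on. It can take every integer value in $[0,3\omega_c-1]$. The *load* of clause c is

$$y_c=F_c+3(1-\tau_c)+\#\{\text{false literal occurrences in }C_c\}\in[0,3\omega_c+5].$$

The last two terms add up to at most 6. This gives the following property.

(∗) *Any load in $[6,3\omega_c-1]$ can be produced by the fillers of c, whatever the values of the other variables.*

Clause c is *low* if $y_c\le\omega_c+2$, *high* if $y_c\ge b_c$, and *locked* otherwise.

Finally, add four variables $x\in\{0,1\}^4$. Let $\mathbf 1$ be the all-ones vector, let $\mathbf e_i$ be the unit vectors, and put $z^i=\mathbf 1-2\mathbf e_i$. The vectors $z^i$ are linearly independent and $\sum_iz^i=2\cdot\mathbf 1$. Apply Lemma 2.1 with

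$$W(x,s)=x+\sum_c\frac{y_c}{b_c}\,\mathbf 1+\sum_{i=1}^4\frac{R_i}{Q}\,z^i,\qquad u(x,s)=|x|.$$

This defines an instance of UP in polynomial time. Below, Δ denotes the value in s′ minus the value in s.

**Lemma 4.2** *The solution (x′,s′) dominates (x,s) if and only if $x'=\mathbf 1-x$, there are integers $j_c$ with $\Delta y_c=j_cb_c$, and, for $j=\sum_cj_c$, one of the following holds:*

*(A) x = 0 and $\Delta R_l=-Q(j+1)/2$ for all l;*

*(B) $x=\mathbf e_i$ for some i, and $\Delta R_l=-Q(\delta_{il}+j/2)$ for all l.*

*In either case $j_c\in\{0,\pm1\}$. Moreover, $j_c=1$ requires c to be low in s, and $j_c=-1$ requires c to be high in s.*

**Proof:** Equality of the weights implies that $Q\sum_c\Delta y_c/b_c$ is an integer. The $b_c$ are distinct primes that do not divide Q, so $b_c$ divides $\Delta y_c$. The restrictions on $j_c$ follow from the range of $y_c$. Equality of the weights now reads

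$$Q(x'-x)=-Qj\,\mathbf 1-\sum_l\Delta R_l\,z^l.\tag{5}$$

All coordinates of the right-hand side have the same parity. Since Q is odd, either x′ = x or $x'=\mathbf 1-x$. The score increases exactly if $x'=\mathbf 1-x$ and |x| ≤ 1. Then x′−x is $\mathbf 1$ or some $z^i$, and writing (5) in the basis $z^1,\dots,z^4$ gives (A) or (B). The converse follows by substitution. □

### 4.2 The components of the efficient set

By Lemma 4.2, all solutions with |x| ≥ 2 are efficient. They form a connected set, and each solution with |x| = 1 is adjacent to it.

Call a state s *free* if (0,s) is efficient. Call it an *exit* if, in addition, some $(\mathbf e_i,s)$ is efficient. Then the efficient set is connected if and only if every free state is joined to an exit by a path of free states.

**Lemma 4.3** *A state in which all clauses are locked is free. A state with no high clause and some token off is an exit.*

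**Proof:** Condition (A) requires j to be odd, whereas locked clauses force j = 0. This proves the first claim.

In the second case we have j ≥ 0, and $R_i<Q$ for some i. Both (A) and condition (B) for $\mathbf e_i$ would require $\Delta R_i\le-Q$, which is impossible. □

A state is *regular* if all tokens and all large fillers are on and no clause is high. Its loads lie in $[2\omega_c,2\omega_c+2]$, so it is free. Each clause has at most two false literal occurrences, so its assignment satisfies ψ.

**Lemma 4.4** *Every free state is joined by a path of free states to an exit or to a regular state.*

**Proof:** Let s be free, and suppose that clause c is high. We have $F_c<b_c$, since otherwise lowering $F_c$ by $b_c$ would give (A) with j = −1. Hence $b_c\le y_c\le b_c+5$ and $F_c\ge b_c-6\ge\omega_c$. So a large filler of c is on. Switching it off gives a state s₁ with $y_c\in[\omega_c+3,\omega_c+8]$, in which c is locked.

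Suppose that some s′ satisfied (A) for s₁. Then $y_c(s')=y_c(s_1)$, so $F_c(s')\le\omega_c+8$. Raising $F_c(s')$ by $\omega_c$ is possible because $2\omega_c+8\le3\omega_c-1$, and it gives (A) for s. This is a contradiction, so s₁ is free.

By repeating this step we reach a free state with no high clause. If a token is off, this state is an exit. Assume that all tokens are on. If some $y_c\le b_c-4$, then switching off $\tau_c$ gives an exit by Lemma 4.3.

Otherwise all loads lie in $[2\omega_c,2\omega_c+2]$. If the state is not regular, some clause c has at most one large filler on. It then has at least $\omega_c-3$ small fillers on. Switch them off one at a time until $y_c=2\omega_c-1=b_c-4$. All clauses stay locked, so these states are free. Now switch off $\tau_c$ to obtain an exit. □

**Lemma 4.5** *No regular state is an exit. If a regular state has a free neighbor that is not regular, then ξ₀ = 1 in that regular state.*

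**Proof:** In a regular state s and in each of its neighbors, all loads lie in $[\omega_c,2\omega_c+5]$. By (∗), these loads can be kept fixed while tokens and formula variables are changed. Starting from s, switch off block i and keep all loads. This gives (B) with j = 0 for each i, so s is not an exit.

Let s₁ be a neighbor of s that is not regular.

Suppose first that a large filler of clause c was switched off, so that $y_c\in[\omega_c,\omega_c+2]$ in s₁. Switch all tokens off and make all literals of $C_c$ false. This is consistent because v occurs only positively. Set $F_c=y_c(s_1)+b_c-6\le3\omega_c-1$ and keep the other loads. This gives (A) with j = 1, so s₁ is not free.

Suppose next that some clause c is high in s₁. At most one token is off in s₁. Make all literals of $C_c$ true and switch $\tau_c$ on. If this switches a token on, switch off another token of the same block, different from v and $\tau_c$. Such a token exists because Q ≥ 3. Set $F_c=y_c(s_1)-b_c\in[0,2]$ and keep the other loads. This gives (A) with j = −1, so s₁ is not free.

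In the remaining case, a token was switched off and no clause became high. Switching off $\tau_c$ makes c high, so this token is v. Since $C_1$ is not high, it still has a true literal. Hence ξ₀ = 1. □

**Proof of Theorem 4.1:** Efficiency can be tested in polynomial space by enumeration. By Savitch's theorem, so can reachability in $\mathcal G_1$, and hence connectedness.

For hardness, observe that switching off small fillers preserves regularity. The regular states with no small filler on form a copy of G(ψ).

Suppose that every component of G(ψ) contains an assignment with ξ₀ = 1. Then every regular state is joined through regular states to one with ξ₀ = 1 and no small filler on. Switching off v there gives an exit by Lemma 4.3. By Lemma 4.4, the efficient set is connected.

Suppose instead that ξ₀ = 0 throughout some component of G(ψ). Consider the regular states whose assignments lie in this component. By Lemma 4.5, none of them is an exit, and no path of free states leaves this set. So the efficient set is not connected.

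Together with Lemma 4.1, this proves hardness for UP. The other two claims follow from the equivalence of UP(n) and MC(n,2) and from Proposition 3.6. □

## 5 Conclusion and open research directions

In the worst case, enlarging the neighborhood restores connectedness only when its radius is comparable to the diameter of the feasible set. For the unconstrained problem the threshold is asymptotically half of the variables. For KP(n,k) with n ≥ 4k+3, only the neighborhood containing all feasible solutions suffices. Moreover, connectedness of unconstrained instances has no polynomially checkable certificates in general, unless NP = PSPACE.

We leave the following questions open.

- Can the error terms in Theorem 1.1 be removed? In particular, is $\rho_{UP}(n)=n/2-O(1)$?
- Our lower bounds extend to any number p ≥ 2 of objectives by repeating an objective, but the upper bounds in Propositions 3.1 and 3.3 use p = 2. What is the worst radius for fixed p ≥ 3?
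- Does Theorem 4.1 remain true for polynomially bounded coefficients?
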